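\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{latexsym}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\one}{{\bf 1}}
\newcommand{\vol}{\mathop{\rm vol}}

\begin{document}

\title{Approximating PageRank for all damping factors at once\\ in a nearly linear number of arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To choose the PageRank damping factor $c$, one would like to see how the ranking depends on it. A single graph can have polynomially many very different PageRank vectors, because groups of pages that are almost dead ends fill up and drain on different scales of $1-c$. We show that all these vectors can be approximated together. For any directed graph with $m$ pages and links in total, and uniform teleportation, a randomized algorithm builds a table in $m\eps^{-1}\log^{O(1)}(m/\eps)$ arithmetic operations. With high probability, the table gives the PageRank of every page at every $c\in[0,1]$, the singular limit included, with relative error $\eps$ and in $O(\log(m/\eps))$ operations per value. Nothing is assumed about the mixing time. Weighted links cost an extra factor that is polynomial in the doubly logarithmic range of the weights. The method applies the aggregation of singular perturbation theory on nested intervals of $c$. For weighted graphs we also show that the dependence on $1/\eps$ cannot be made subpolynomial, unless triangles can be detected in an almost linear number of operations.
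\end{abstract}

\section{Introduction}

A search engine has to put the pages that match a query in some order, and PageRank \cite{PB98} is the best known way of deriving such an order from the links. For a graph with $n$ pages, the hyperlink matrix $P$ has $p_{ij}=1/d_i$ if $j$ is one of the $d_i$ pages to which $i$ links. If $i$ is dangling, that is, has no links, then $p_{ij}=1/n$ for all $j$. Given a teleportation distribution $u$, usually uniform, and a damping factor $c\in[0,1)$, PageRank is the row vector
\begin{equation}
\label{PR}
\pi(c)=(1-c)\,u\,[I-cP]^{-1}.
\end{equation}
It is the distribution of the final position of a surfer who starts from $u$ and, before each click, stops with probability $1-c$. We write $\pi(1)$ for the limit as $c\to1$.

Avrachenkov, Litvak and Pham \cite{ALP} proposed to choose $c$ by following the PageRank mass of the core of the Web as a function of $c$. They showed that this mass drains into dead ends as $c\to1$, compared it with functions of the form $\alpha(1-c)/(1-pc)$, and argued for $c\approx1/2$. Any approach of this kind starts from the whole curve $c\mapsto\pi(c)$. In \cite{ALP}, as in the work of Boldi, Santini and Vigna \cite{BSV}, the curve is obtained from a power series. In the worst case the series needs at least of order $1/(1-c)$ terms, so it gives out in the region where the mass moves most. This region can be complicated. Real Web graphs have eigenvalues extremely close to one \cite{FGS}, and the order of the top pages can be very sensitive to $c$ \cite{BP}.

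For one value of $c$, the directed Laplacian solvers of \cite{C16,C18} approximate $\pi(c)$ in nearly linear time, up to powers of $\log\frac1{1-c}$. A grid of such computations is enough when $1-c\ge n^{-O(1)}$. However, the curve can keep changing until $1-c$ is exponentially small. Relative accuracy in every entry, with no dependence on conditioning, is given by subtraction-free elimination \cite{GTH,OC}, at a cubic cost for each $c$. Faster entrywise solvers were found recently, with cost $mn^{1+o(1)}$ times powers of the logarithm of the condition number for directed systems \cite{GNY}, and with almost linear cost for symmetric ones \cite{FGY}. But even an ideal solver for one $c$ would have to be called polynomially many times to cover all $c$. The hierarchy of time scales of a Markov chain is the subject of the theory of Freidlin and Wentzell \cite{FW}, made algorithmic in \cite{GC}. That theory concerns families of chains with a vanishing parameter, whereas here we are given a single matrix.

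In the present work we approximate the entire curve in a nearly linear number of operations. For a hyperlink matrix with $m$ pages and links and uniform $u$, our randomized algorithm uses $m\eps^{-1}\log^{O(1)}(m/\eps)$ operations. Its output gives every number $\pi_i(c)$, $0\le c\le1$, with relative error $\eps$ in $O(\log(m/\eps))$ operations. It also gives the mass curve of any set of pages, and the best and worst PageRank of every page over any range of $c$. The result extends to arbitrary stochastic matrices and positive vectors $u$, at an extra cost polynomial in $\log\log(1/\omega)$ and $\log(1/u_*)$, where $\omega$ and $u_*$ are their smallest positive entries. It thus describes an arbitrary finite Markov chain at all geometrically distributed time horizons. We count unit-cost operations on real numbers (arithmetic, square roots, comparisons and random draws), and we do not analyze bit complexity.

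The argument follows the probability flow along each link, which increases with $c$. While this flow is tiny, the link can be ignored. Once it is huge, the ratio of the PageRanks at its two ends has settled for good, and the two pages can be merged. Between these extremes the flow has room to grow by a factor $1+\eps$ only a limited number of times. Bisecting a time axis while discarding what stays constant is a known device in offline graph algorithms; see \cite{Epp} and, for approximate distances, \cite{MMNNS}. Aggregation of states goes back to \cite{SA}. Our contribution is to make the two work together for flows of unbounded range, with errors that do not compound over the scales.

The paper proceeds as follows. In Section~\ref{sec:examples} we give graphs with many different PageRank vectors. In Section~\ref{sec:flows} we prove that a large flow fixes the ratio of two PageRanks for all larger $c$. In Section~\ref{sec:interval} we reduce the graph to the links that matter on a given interval of $c$. In Section~\ref{sec:all} we prove the main theorem, and we show that for weighted graphs a subpolynomial dependence on $1/\eps$ would give an almost linear algorithm for detecting triangles. Section~\ref{sec:conclusions} lists open questions. The solver that we use at single values of $c$ is proved in the Appendix.

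\section{Examples}
\label{sec:examples}

Throughout the paper we use the parameter $t=(1-c)/c$, in terms of which
\begin{equation}
\label{PRt}
\pi=t\,u\,[(1+t)I-P]^{-1}.
\end{equation}
The surfer makes $1/t$ clicks on average. In this section $u$ is uniform.

Our first example is a weighted path. Let $\theta=1/(9n)$, $p_{i,i+1}=\theta^{2i}=1-p_{ii}$ for $i<n$, and $p_{nn}=1$. A surfer at page $i<n$ moves on before stopping with probability $\theta^{2i}/(\theta^{2i}+t)$. For $t=\theta^{2r+1}$ this is at least $1-\theta$ if $i\le r$, and at most $\theta$ if $i=r+1$. Hence $\pi_{r+1}\ge\frac{r+1}{n}(1-n\theta)$. So each of the last $n/4$ pages holds at least $2/3$ of the total PageRank for some $c$.

Weights are not essential. Let $\theta=2^{-\ell}$ with $\ell=\lceil\log_2 20k\rceil$, and split a path into $k$ consecutive ladders, the $i$-th having $2i\ell$ pages. Each page links to the next page of the path, if any, and to the first page of its own ladder. From any starting page, ladder $i<k$ is left after at most $2\theta^{-2i}$ clicks on average. For $t=\theta^{2r+1}$ the surfer therefore stops in a given ladder $i\le r$ with probability at most $2\theta$. A surfer who enters ladder $r+1$ gets through it with probability at most $\theta^{2r+2}/t=\theta$. If $0.9k\le r<k$, the first $r$ ladders contain at least $81\%$ of the pages, so ladder $r+1$ holds more than $2/3$ of the PageRank. Thus a hyperlink matrix with out-degrees at most two can have $\Omega(\sqrt{n/\log n})$ PageRank vectors that are far apart in $\ell^1$.

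Consequently, no list of explicit PageRank vectors of nearly linear total size can approximate the curve. Different values of $c$ have to share their description.

\section{Flow structure of the Web Graph}
\label{sec:flows}

We write $a\approx_\beta b$ if $\exp(-\beta)b\le a\le\exp(\beta)b$, entrywise for vectors. We need a class of linear systems that is closed under merging pages and removing links.

A {\it network} has finitely many nodes and directed edges $e=(i,j)$, $i\ne j$, with rates $w_e>0$. Parallel edges are allowed. Each node has a source $s_i\ge1$, a size $\mu_i\ge0$ and a leak $q_i\ge0$, and from each node one can reach a node with $\mu_i+q_i>0$. For $t>0$, let $x(t)$ be the solution of
\begin{equation}
\label{balance}
x_j\Big(t\mu_j+q_j+\sum_{e=(j,k)}w_e\Big)=s_j+\sum_{e=(i,j)}x_iw_e\qquad\mbox{for all }j.
\end{equation}
Thus $x_j(t)$ is the total time spent in $j$ when mass $s_i$ is released at each node $i$, moves at the rates $w$, and is removed at the rates $t\mu+q$. In particular, $x(t)$ is positive and non-increasing in $t$, and it is linear and non-decreasing in $s$. The {\it flow} on $e=(i,j)$ is $f_e(t)=x_i(t)w_e$, and the total source is $\sigma=\sum_is_i$.

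Add a node $0$, with rate $s_j$ from $0$ to $j$ and rate $t\mu_j+q_j$ from $j$ to $0$. This gives an irreducible continuous-time Markov chain with stationary vector $(1,x(t))$, which we call the {\it closed chain}. We let $M$ be an upper bound on the number of nodes, $0$ included, plus the number of edges of the network.

PageRank fits this setting without the dense rows of the dangling pages. Let $u_*=\min_ju_j>0$. Take the pages as nodes, with $\mu_j=1$, $q_j=0$ and $s_j=2u_j/u_*-1$. Add a hub with $\mu=q=0$ and source $n$. The edges are the links $(i,j)$, $i\ne j$, with rates $p_{ij}$, an edge of rate $1$ from each dangling page to the hub, and an edge of rate $1/n$ from the hub to each page. Eliminating the hub from (\ref{balance}) gives $x[(1+t)I-P]=2u/u_*$ on the pages. Hence
\begin{equation}
\label{PRnet}
\pi_j=\tfrac12u_*\,t\,x_j(t),\qquad \sigma=2/u_*.
\end{equation}

We shall use the Markov chain tree theorem \cite[Ch.~6]{FW}. For an irreducible chain, let $\tau_j$ be the sum, over all spanning trees directed towards $j$, of the product of the rates in the tree. The theorem states that $(\tau_j)$ is a stationary vector. For a network we get $x_j(t)=\tau_j(t)/\tau_0(t)$, a ratio of polynomials of degree at most $M$ with non-negative coefficients. Therefore
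\begin{equation}
\label{lip}
x_j(t')\le x_j(t)\le(t'/t)^Mx_j(t'),\qquad t\le t'.
\end{equation}

Suppose now that the states of a chain are partitioned into classes and carry weights $y_i>0$. The {\it aggregated chain} has the classes as its states. Each transition $e=(i,j)$ between different classes gives a transition between these classes with rate $y_iw_e$. The following lemma is a form of the perturbation bound of \cite{OC}.

\begin{lemma}
\label{lm:agg}
Let $\xi$ be a stationary vector of an irreducible chain with at most $M$ states. Suppose that for each class $C$ there is a number $\bar\xi_C$ with $\xi_i\approx_\beta y_i\bar\xi_C$ for all $i\in C$. Then the aggregated chain has a stationary vector $\xi'$ with $y_i\xi'_C\approx_{M\beta}\xi_i$ for all $C$ and all $i\in C$.
\end{lemma}
{\bf Proof.} If we aggregate with the weights $\xi_i/\bar\xi_C$ instead of $y_i$, then $\bar\xi$ is exactly stationary, because the flows into and out of each class balance. The two sets of rates agree up to $\approx_\beta$. A spanning tree has at most $M-1$ edges, so the tree theorem gives a stationary vector $\xi'\approx_{(M-1)\beta}\bar\xi$. \qed

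In the limit $c\to1$, PageRank inside a dead end is proportional to a fixed vector \cite[Proposition~1]{ALP}. The next result is a version of this fact at finite $c$. It applies to groups of pages that leak, and its hypothesis can be checked at one value of $t$.

\begin{proposition}
\label{prop:heavy}
Let $0<\beta\le1/2$ and $0<t\le t'$, and put $\rho_j=x_j(t)/x_j(t')$. If an edge $e=(i,j)$ has $f_e(t')\ge4M\sigma/\beta^2$, then $\rho_i\approx_\beta\rho_j$.
\end{proposition}
{\bf Proof.} Write $f=f(t')$, and let $F_j=s_j+\sum_{e=(i,j)}f_e$ be the total flow through $j$. Equation (\ref{balance}) at $t$, together with $t\le t'$, gives
$$
\rho_jF_j\ge\sum_{e=(i,j)}f_e\rho_i.
$$
The stationary flow of the closed chain at $t'$ is a circulation. Decompose it into simple cycles. The cycles through $0$ have total weight $\sigma$. The others form a circulation $g$ with $f_e-\sigma\le g_e\le f_e$ and $F_j\le\sigma+\sum_{e=(i,j)}g_e$. Hence $\sum_{e=(i,j)}g_e(\rho_i/\rho_j-1)\le\sigma$ for every $j$.

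Since $g$ is a circulation, the sum of $g_e\log(\rho_i/\rho_j)$ over all edges is zero. Put $\psi(z)=z-1-\log z\ge0$. Summing over $j$, we obtain
$$
\sum_{{\rm all}\ e=(i,j)}g_e\,\psi(\rho_i/\rho_j)\le M\sigma .
$$
The given edge has $g_e>3M\sigma/\beta^2$, so $\psi(\rho_i/\rho_j)<\beta^2/3$. It remains to note that $\psi(z)\ge\frac13\min(1,\log^2z)$. \qed

The entropy computation is of the kind familiar from Donsker--Varadhan theory. What matters for us is that the bound does not depend on $t'/t$.

\section{PageRank on an interval of damping factors}
\label{sec:interval}

Fix $0<\delta\le1/8$ and $\beta>0$ such that $\eta=3M^2\beta\le\delta/8$. Given a network and an interval $[t_-,t_+]$, we construct a {\it reduced network} in three steps.

\begin{enumerate}
\item Compute $y\approx_\beta x(t_+)$ and $\bar y\approx_\beta x(t_-)$ by applying Lemma~\ref{lm:solver} of the Appendix to the closed chain. The cost is nearly linear in the size of the network, polylogarithmic in $1/\beta$, and independent of the rates. For $e=(i,j)$ put $a_e=y_iw_e$ and $b_e=\bar y_iw_e$.

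\item Call $e$ {\it heavy} if $a_e\ge8M\sigma/\beta^2$. The {\it clusters} are the connected components of the graph of heavy edges, with directions ignored and isolated nodes included. Merge each cluster $C$ into one node with
$$
s_C=\sum_{i\in C}s_i,\qquad \mu_C=\sum_{i\in C}y_i\mu_i,\qquad q_C=\sum_{i\in C}y_iq_i .
$$
Edges inside clusters disappear, and each edge $e$ between clusters gets the rate $a_e$.

\item Call an edge between clusters {\it quiet} if
$$
b_e+1/M\le(1+\delta)(a_e+1/M),
$$
and {\it live} otherwise. Delete each quiet edge $e$, adding $a_e$ to the leak of its tail and to the source of its head.
\end{enumerate}

The result is again a network, and its edges are the live edges. We mark its parameters, solution and flows with a prime.

\begin{proposition}
\label{prop:reduce}
For every $t\in[t_-,t_+]$, every cluster $C$ and every $i\in C$,
\begin{equation}
\label{reduce}
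\exp(-\delta-2\eta)\,x_i(t)\le y_i\,x'_C(t)\le\exp(2\eta)\,x_i(t).
\end{equation}
For $t=t_+$ the term $\delta$ can be omitted. Moreover, $\sigma'\le9M^2\sigma/\beta^2$.
\end{proposition}
{\bf Proof.} Let $x^*$ and $f^*$ be the solution and the flows of the network obtained after step~2. A heavy edge has $f_e(t_+)\ge4M\sigma/\beta^2$. By Proposition~\ref{prop:heavy}, any two ratios $\rho_i=x_i(t)/x_i(t_+)$ in one cluster agree up to $\approx_{(M-1)\beta}$. So the hypothesis of Lemma~\ref{lm:agg} holds for the closed chain with $M\beta$ in place of $\beta$, where $\{0\}$ is a class of weight one. Normalizing at node $0$ doubles the error, and we get
\begin{equation}
\label{star}
y_i\,x^*_C(t)\approx_{2M^2\beta}x_i(t).
\end{equation}
Since flows are monotone in $t$, every edge between clusters satisfies
\begin{equation}
\label{flowstar}
\exp(-\eta)\,a_e\le f^*_e(t)\le\exp(\eta)\,b_e,\qquad f^*_e(t_+)\le\exp(\eta)\,a_e .
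\end{equation}

Now observe that $x^*(t)$ solves the equations of the reduced network exactly, if the sources $s'_C=s_C+\sum a_e$ are replaced by $s^*_C=s_C+\sum f^*_e(t)$. Both sums are over the quiet edges entering $C$. There are at most $M$ such edges and $s_C\ge1$, so
$$
\sum b_e\le(1+\delta)\sum a_e+\delta s_C .
$$
With (\ref{flowstar}) this gives $\exp(-\eta)s'_C\le s^*_C\le(1+\delta)\exp(\eta)s'_C$, and the factor $1+\delta$ is not needed when $t=t_+$. The solution is linear and monotone in the sources, so the same inequalities hold between $x'(t)$ and $x^*(t)$. Together with (\ref{star}) they give (\ref{reduce}).

Finally, quiet edges are not heavy, so $\sigma'\le\sigma+M\cdot8M\sigma/\beta^2$. \qed

The two kinds of error behave differently. The error of merging is amplified by a power of $M$, but $\beta$ is cheap to decrease. The error $\delta$ is expensive to decrease, but it enters only through the sources and is not amplified at all.

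A cluster that meets no live edge is called {\it finished}. For such a cluster,
\begin{equation}
\label{onepole}
t\,x'_C(t)=\frac{t\,s'_C}{t\mu'_C+q'_C}.
\end{equation}
When $\mu'_C>0$, this is a function of $c$ of the form $\alpha(1-c)/(1-pc)$, the form used for the bounds in \cite{ALP}. We are going to assemble the whole PageRank curve from such pieces.

\section{Why all damping factors cost about as much as one}
\label{sec:all}

Let $P$ be any stochastic $n\times n$ matrix in which each row is either uniform (a dangling page) or given by the list of its nonzero entries. Let $m$ be $n$ plus the number of listed entries, and let $\omega$ be the smallest positive entry of $P$. Let $u$ be a distribution with smallest entry $u_*>0$. For $0<\eps\le1$ put
$$
L=\log\frac{2m}{\eps u_*}+\log\log\frac4\omega .
$$
For a hyperlink matrix and uniform $u$ we have $\omega\ge1/n$ and $L=O(\log(m/\eps))$.

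\begin{theorem}
\label{th:main}
There is a randomized algorithm that uses $mL^{O(1)}/\eps$ operations and outputs a table of $O(mL^4/\eps)$ numbers. With probability at least $1-m^{-2}$, all of the following hold.
\begin{itemize}
\item[(i)] For every page $i$ and every $c\in[0,1]$, a number $\hat\pi_i(c)\approx_\eps\pi_i(c)$ is obtained from the table in $O(L)$ operations.
\item[(ii)] For any set $A$ of pages, after $mL^{O(1)}/\eps$ further operations, the mass $\sum_{i\in A}\pi_i(c)$ is obtained up to $\approx_\eps$ in $L^{O(1)}/\eps$ operations for every $c\in[0,1]$.
\item[(iii)] For any interval $[c_1,c_2]\subseteq[0,1]$, the maximum and the minimum of $\pi_i(c)$ over this interval are obtained up to $\approx_\eps$, for all pages together, in $O(mL^4/\eps)$ operations.
\end{itemize}
\end{theorem}
{\bf Proof.} {\it The ends of the curve.} Put
$$
t_{\max}=\frac4{\eps u_*},\qquad t_{\min}=\frac{\eps u_*}4\Big(\frac{\omega}{n+1}\Big)^n .
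$$
By (\ref{PR}), $(1-c)u_i\le\pi_i(c)\le(1-c)u_i+c$. Hence $\pi_i\approx_\eps u_i$ for $t\ge t_{\max}$.

For small $t$, apply the tree theorem to the chain on the pages and a node $0$, with rate $p_{ij}$ from $i$ to $j\ne i$, rate $t$ from each page to $0$, and rate $u_j$ from $0$ to $j$. By (\ref{PRt}), $\pi_i=t\tau_i(t)/\tau_0(t)$. In each of these polynomials, the nonzero coefficients are at least $u_*\omega^n$ and their sum is at most $(n+1)^n$. For $t\le t_{\min}$, each polynomial therefore exceeds its lowest-order term by a factor of at most $1+\eps/4$. It follows that
\begin{equation}
\label{small}
\pi_i|_{t}\approx_{\eps/4}(t/t_{\min})^{k_i}\,\pi_i|_{t_{\min}},\qquad 0\le t\le t_{\min},
\end{equation}
for an integer $k_i$. As $t\to0$, $\pi_i$ has a positive limit if $i$ is recurrent for $P$, and $\pi_i/t$ has a finite positive limit if $i$ is transient. So $k_i$ is $0$ or $1$, respectively, and it is found from the strongly connected components in linear time. It remains to reach accuracy $\eps/2$ on $[t_{\min},t_{\max}]$.

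\smallskip
{\it The table.} Start from the network in (\ref{PRnet}), for which $M=O(m)$. Let $h$ be the least positive integer with $2^h/h\ge16M\eps^{-1}\log(t_{\max}/t_{\min})$, and set
$$
\delta=\frac\eps{8h},\qquad \eta=\frac\delta{8h},\qquad \beta=\frac\eta{3M^2}.
$$
Then $h=O(L)$ and $\log(1/\beta)=O(L)$. These parameters, and $M$, stay fixed from now on.

Given a network and an interval, initially $[t_{\min},t_{\max}]$, we carry out the reduction of Section~\ref{sec:interval}. We store the weight and the cluster of each node, and the numbers $s'_C,\mu'_C,q'_C$ of each finished cluster. If there are live edges, we remove the finished clusters and split the interval at $\sqrt{t_-t_+}$. We then recurse on both halves with the remaining reduced network. Removing the finished clusters does not affect the solution on the others.

An interval at depth $h$ has $\log(t_+/t_-)\le\delta/(2M)$. By (\ref{lip}) it has $b_e/a_e\le\exp(\delta/2+2\beta)\le1+\delta$, so no edge is live and the recursion stops. There are at most $2^{h+2}$ calls of Lemma~\ref{lm:solver}. We give each of them failure probability $2^{-h-2}m^{-2}$, and assume below that none fails. The algorithm is halted if it exceeds the stated bounds.

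\smallskip
{\it Accuracy.} Given $i$ and $t$, descend through the intervals that contain $t$. At each depth, multiply by the weight of the current node and pass to its cluster, until this cluster is finished. Then use (\ref{onepole}) and (\ref{PRnet}). This takes $O(h)$ operations. By Proposition~\ref{prop:reduce}, the error in the exponent is at most $(h+1)(\delta+2\eta)\le\eps/2$. This proves (i), apart from the cost of the table.

\smallskip
{\it Cost.} We bound the number of intervals in which a given edge $e$ is live. Put
$$
\Theta=\frac2{u_*}\Big(\frac{9M^2}{\beta^2}\Big)^{h+1},\qquad
\varphi(z)=\log\big(\min(z,4\Theta)+1/M\big).
$$
By the last part of Proposition~\ref{prop:reduce}, the threshold for heavy edges is at most $\Theta$ at every depth. The function $\varphi$ is non-decreasing, and $z\approx_\gamma z'$ implies $|\varphi(z)-\varphi(z')|\le\gamma$. For an interval $I=[t_-,t_+]$ whose network contains $e$, define
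$$
\Delta_I=\varphi(f_e(t_-))-\varphi(f_e(t_+))\ge0,
$$
where $f_e$ is the flow in that network.

Suppose that $e$ is live in $I$. Then $a_e<\Theta$, and so $\varphi(b_e)-\varphi(a_e)\ge\log(1+\delta)$, whether or not $b_e$ exceeds $4\Theta$. Hence
\begin{equation}
\label{gain}
\Delta_I\ge\log(1+\delta)-2\beta\ge\delta/2 .
\end{equation}
The two halves $I_1$ and $I_2$ receive the same reduced network, so the terms at their common endpoint cancel. Proposition~\ref{prop:reduce} gives $f'_e(t_-)\le\exp(2\eta)f_e(t_-)$ and $f'_e(t_+)\ge\exp(-2\eta)f_e(t_+)$. Note that $\delta$ appears in neither inequality. Using (\ref{gain}), we get
$$
\Delta_{I_1}+\Delta_{I_2}=\varphi(f'_e(t_-))-\varphi(f'_e(t_+))\le\Delta_I+4\eta\le(1+1/h)\Delta_I .
$$
If $e$ is not live in $I$, it does not occur below $I$. Thus, at every depth, the sum of all $\Delta_I$ is at most
$$
(1+1/h)^h\log(4\Theta M+1)=O(L^2).
$$
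By (\ref{gain}), $e$ is live in $O(L^2/\delta)=O(L^3/\eps)$ intervals at each depth.

A network passed down with $k$ edges has at most $2k$ nodes. So the total size of all the networks is $O(mL^4/\eps)$. This bounds the size of the table, and by Lemma~\ref{lm:solver} the work is $L^{O(1)}$ times as large.

\smallskip
{\it Sets of pages.} Give coefficient $1$ to the pages of $A$ and $0$ to the other nodes. Going down the recursion, give each cluster the sum of the coefficients of its nodes multiplied by their weights. Then $\sum_{i\in A}\hat\pi_i$ is a sum, over the at most $h+1$ intervals on the path to $t$, of expressions
$$
\sum_C\frac{\alpha_C\,t}{t+d_C},\qquad \alpha_C\ge0,\quad d_C=q'_C/\mu'_C .
$$
Here $C$ runs over the clusters finished in that interval that contain a page. For each interval, sort these clusters by $d_C$, and store the partial sums of $\alpha_C$ and, for $d_C>0$, of $\alpha_C/d_C$.

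Given $t$, replace $t+d_C$ by $t$ if $d_C\le\eps t/4$, and by $d_C$ if $d_C\ge4t/\eps$. Split the remaining range into $O(L/\eps)$ parts of ratio $1+\eps/4$, and round $d_C$ within each part. One binary search per part evaluates the sum up to $\approx_{\eps/4}$. For $t<t_{\min}$, treat the recurrent and the transient pages of $A$ separately and use (\ref{small}). This proves (ii).

\smallskip
{\it Extreme values.} For each node of each network, consider the maximum of $t$ times its approximate solution, over the admissible $t$ in its interval. If its cluster is finished, this is attained at an endpoint, because (\ref{onepole}) is monotone. Otherwise it is the weight of the node times the larger of the maxima of its cluster in the two halves. One pass up the recursion gives all the maxima. Minima are treated in the same way, and the two ends of the curve are explicit. This proves (iii). \qed

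If $u$ has zero or very small entries, replace it by $(1-\eps)u+\eps\one^T/n$. This moves every $\pi(c)$ by at most $2\eps$ in $\ell^1$. So for every personalization vector, the theorem gives the whole curve with $\ell^1$ error $O(\eps)$ and with $u_*\ge\eps/n$. Taking $A$ to be the extended strongly connected component in (ii) gives the mass curve on which the criteria of \cite{ALP} are based.

At one value of $c$, the cost in Lemma~\ref{lm:solver} is polylogarithmic in $1/\eps$. We now give evidence that the whole curve is different in this respect.

\begin{proposition}
\label{prop:triangle}
Suppose that part (i) of Theorem~\ref{th:main} could be achieved with $m^{1+o(1)}\eps^{-o(1)}$ operations for the table and $(m/\eps)^{o(1)}$ operations per value, for uniform $u$ and all stochastic $P$ with $\log(1/\omega)=O(n\log n)$. Then one could decide with high probability, in $m^{1+o(1)}$ operations, whether a graph with $m$ edges contains a triangle.
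\end{proposition}
{\bf Proof.} Let the graph have $k$ vertices, none isolated, and let $Q$ be its random walk matrix. Put $\eps=\theta=1/(40k^3)$. Take $n=3k$ pages $A_i,B_i,C_i$. Page $A_i$ moves to $B_j$ with probability $\theta^{2i}Q_{ij}$ and otherwise stays put. Page $B_j$ moves to $C_l$ with probability $Q_{jl}$, and $C_l$ is absorbing. By (\ref{PRt}),
$$
n\pi_{C_l}=1+\frac1{1+t}\Big(\sum_jQ_{jl}+\sum_i\frac{\theta^{2i}}{\theta^{2i}+t}(Q^2)_{il}\Big).
$$
For $t=\theta^{2r+1}$, $0\le r\le k$, this is within $3k\theta$ of $1+\sum_jQ_{jl}+\sum_{i\le r}(Q^2)_{il}$. The error of the table adds at most $6k\theta$. Subtracting the values for $r=i$ and $r=i-1$, we obtain $(Q^2)_{il}$ with error at most $18k\theta<1/(2k^2)$. This entry is at least $1/k^2$ if $i$ and $l$ have a common neighbour, and is zero otherwise. So two values per edge $\{i,l\}$ decide whether there is a triangle. \qed

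No such algorithm for triangles is known, and it is conjectured that none exists \cite{AV}.

\section{Conclusions}
\label{sec:conclusions}

PageRank can pass through polynomially many different regimes as $c$ goes from $0$ to $1$. Nevertheless, for a hyperlink matrix with uniform teleportation and a fixed relative accuracy, the whole curve has a description of nearly linear size, which can be found in a nearly linear number of arithmetic operations. The reason is that each link matters only on a limited number of occasions, between the point where its flow stops being negligible and the point where its ends merge.

The theorem does not say which damping factor is the right one. It provides the curve on which a criterion can be tested, including the part near $c=1$ that power series do not reach. We have not implemented the algorithm, and its logarithmic factors are large.

Several questions remain. We do not know the best exponent of $1/\eps$, or whether Proposition~\ref{prop:triangle} holds for unweighted graphs. A bit-complexity analysis of the algorithm is also missing. Finally, it would be interesting to treat fixed time horizons in the same way as geometric ones.

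\section*{Appendix: A Solver Lemma for One Markov Chain}

\begin{lemma}
\label{lm:solver}
Let an irreducible continuous-time Markov chain have $m$ states and transitions in total, with arbitrary positive rates, and let $0<\eps,\gamma\le1/2$. With probability at least $1-\gamma$, a vector $\hat\xi\approx_\eps\xi$, where $\xi$ is a stationary vector, can be computed in $m\log^{O(1)}(m/(\eps\gamma))$ operations.
\end{lemma}

The proof adapts several known ideas. Lemma~\ref{lm:cover} is modelled on directed low-diameter decompositions \cite{BNW} and path covers \cite{HJS}. We measure distance by entries of the inverse matrix, as \cite{FGY} does in the symmetric case. Lemma~\ref{lm:entry} uses the threshold decay scheme of \cite{GNY}. The final rounds resemble the parallel algorithm for branchings in \cite{Lov}. Notation in this appendix is local to it.

Call a non-negative matrix $A$ {\it $K$-bounded}, $K\ge1$, if the entries of $Z=\sum_{k\ge0}A^k$ sum to at most $K$. The weight of a walk is the product of the entries of $A$ along it. Let $Z_S$ be the same series for the principal submatrix on $S$. The walks from $i$ to $k$ through $j$ have total weight $Z_S(i,j)Z_S(j,k)/Z_S(j,j)$, so
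\begin{equation}
\label{tri}
Z_S(i,j)\,Z_S(j,k)\le K\,Z_S(i,k).
\end{equation}
The volume of an index is one plus the number of nonzero entries in its row and its column. Let $M$ be the total volume. Below, ``polylog'' means polylogarithmic in $M$, $K$ and the inverse accuracy and failure probability. Each randomized step is given failure probability $\gamma$ divided by the number of steps, which is polynomial, and we assume that none fails.

We rely on one published algorithm, namely Theorem~2 of \cite{AJSS}, run with the diagonally dominant solver of \cite{C18}. If the row and column sums of $Z$ are at most $K$, it finds $x$ with $\|b-[I-A]x\|_2\le\zeta\|b\|_2$ in $M\cdot$polylog operations, with at least constant probability. The residual can be checked, so repetition makes failure unlikely. Apply this to a submatrix or its transpose, subtract the error bound, and round negative entries up to zero. For $b\ge0$ we obtain a non-negative approximation {\it from below} to $bZ_S$, or to $Z_Sb$, with error at most $\zeta\|b\|_\infty$ per entry, in $\vol(S)\cdot$polylog operations. We call this a {\it basic solve}.

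A sequence of sets $S_1,S_2,\dots$ {\it covers} a walk $v_0,\dots,v_r$ if there are $k_0\le\dots\le k_r$ with $v_i\in S_{k_i}$ for all $i$.

\begin{lemma}
\label{lm:cover}
Let $A$ be $K$-bounded and $0<\zeta<1$. In $M\cdot$polylog operations one can find sets $S_1,S_2,\dots$ of total volume $O(M)$ with the following properties. The walks that they do not cover have total weight at most $\zeta$. For all $i,j$ in the same set, $Z(i,j)\ge\exp(-{\rm polylog})$.
\end{lemma}
{\bf Proof.} Put
$$
J=\lceil\log_{3/2}M\rceil+1,\qquad D=(J+1)(\lceil\log_2M\rceil+1)+1,\qquad \Lambda=30JM^3K^3/\zeta .
$$
Starting from the set of all indices, we recursively replace a nonempty set $S$ by two or three subsets in a given order.

For $W\subseteq S$, compute $\phi^+=\one_W^TZ_S$ and $\phi^-=Z_S\one_W$ by basic solves with error $\Lambda^{-2D}$. For $1\le j\le2D$, let $B_j^\pm(W)$ be the subset of $S$ where the computed value is at least $\Lambda^{-j}$. These sets increase with $j$, they contain $W$, and
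$$
\{\phi^\pm\ge2\Lambda^{-j}\}\subseteq B^\pm_j(W)\subseteq\{\phi^\pm\ge\Lambda^{-j}\}.
$$
A {\it cut} is a pair $X=B^\pm_j(W)$, $Y=B^\pm_{j+1}(W)$. For the plus sign, the sequence $(S\setminus X,\,Y)$ covers a walk in $S$ unless the walk goes from some $i\in X$ to some $k\notin Y$. For the minus sign, $(Y,\,S\setminus X)$ covers it unless it goes from some $i\notin Y$ to some $k\in X$. We call such a passage a {\it crossing}. In both cases (\ref{tri}) gives $Z_S(i,k)\le2K/\Lambda$. Among any $J$ consecutive values of $j$ there is a {\it thin} cut, meaning one with $\vol(Y\setminus X)\le\vol(S)/J$.

In the next three paragraphs, volumes are measured as fractions of $\vol(S)$. Sample $O(\log(M/\gamma))$ indices $z\in S$ in proportion to their volume. Call $v$ {\it out-large} if $v\in B^-_D(\{z\})$ for at least half of the samples, and {\it in-large} if the same holds for $B^+_D$. By Hoeffding's inequality, we may assume that $\{k:Z_S(v,k)\ge\Lambda^{-D}\}$ has volume at least $0.4$ for out-large $v$, and that $\{k:Z_S(v,k)\ge2\Lambda^{-D}\}$ has volume at most $0.6$ for all other $v$. The symmetric statements hold for in-large indices.

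Suppose first that some $v$ is both out-large and in-large. Take thin cuts $(X^\pm,Y^\pm)$ for $W=\{v\}$ with $D<j\le D+J$. Both $X^+$ and $X^-$ have volume at least $0.4$. Replace $S$ by
$$
(S\setminus X^+,\ \ Y^+\cap Y^-,\ \ Y^+\setminus X^-).
$$
This sequence covers every walk in $S$ that crosses neither cut. The middle set is final, and by (\ref{tri}) it has $Z(i,k)\ge\Lambda^{-4D}/K$ for all its elements $i,k$. We recurse on the other two sets.

Otherwise, by symmetry, assume that the set $W$ of indices that are not out-large has volume at least $1/2$. Put $j=1$. We maintain the property that $B^+_j(W)$ has volume at least $1/3$. If $B^+_{j+J}(W)$ has volume at most $2/3$, take a thin cut between these two sets, replace $S$ by $(S\setminus X,\,Y)$, and recurse on both parts. If not, split $W$ into two halves by cardinality. The sets $B^+_{j+J+1}$ of the two halves together contain $B^+_{j+J}(W)$, so one of them has volume at least $1/3$. Continue with that half and with $j+J+1$ in place of $j$. At the latest, this stops when $W$ is a single index: then $j+J\le D-1$, and $B^+_{j+J}(W)$ has volume at most $0.6$.

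In both cases, the sets on which we recurse have volume at most $\frac23\vol(S)$, and the total volume grows by a factor of at most $1+2/J$. So there are at most $J$ levels, each of volume at most $7.5M$. This gives the bounds on cost and volume, and shows that there are at most $15JM$ cuts. By induction, an uncovered walk contains a crossing of some cut, inside the corresponding set $S$. For one cut, the walks containing a crossing have total weight at most $K\cdot M^2(2K/\Lambda)\cdot K$. Summing over the cuts gives at most $\zeta$. \qed

\begin{lemma}
\label{lm:entry}
Let $A$ be $K$-bounded, $b\ge0$ and $0<\beta\le1/2$. Then $bZ$ and $Zb$ can be computed up to $\approx_\beta$ in $M\cdot$polylog operations.
\end{lemma}
{\bf Proof.} By transposition it suffices to treat $x=bZ$. Put $\beta'=\beta/(4M)$. Take the sets of Lemma~\ref{lm:cover} for $\zeta=\beta'/(C_0MK)$, where $C_0$ is a large constant.

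We maintain a set $U$ of unsolved indices and a current vector $b$ on $U$. A stage begins with $\theta=\max_Ub$. If $\theta=0$, the remaining entries are zero. Otherwise we approximate the current solution $bZ_U$ from below by a vector $\hat x$, with error at most $\beta'\theta$ per entry, as explained below. For each $v$ with $\hat x_v\ge\theta/4$, we output $\hat x_v$, remove $v$ from $U$, and add $\hat x_vA_{vk}$ to $b_k$ for the remaining indices $k$.

Each stage removes at least one index. The output values are within a factor $1+4\beta'$ of the current solution, and the current solution on the remaining indices decreases by at most this factor. So the current solutions and the outputs always lie between $\exp(-\beta)x$ and $x$. On the remaining indices the current solution, and hence the new $b$, is at most $\theta/2$. Thus $\theta$ at least halves at each stage.

To compute $\hat x$, place a packet of mass $b_v$ at each $v\in U$ with $b_v\ge\zeta\theta$, and assign it to the first set containing $v$. Such a set exists, because a walk of length zero has weight one. Process the sets that have packets in increasing order. At $S_k$, with vector of packets $g$, compute $y$ approximating $gZ_{S_k\cap U}$ by a basic solve with error $\zeta\theta$, and add $y$ to $\hat x$. For each nonzero entry $A_{ij}$ with $i\in S_k\cap U$ and $j\in U\setminus S_k$, create a packet of mass $y_iA_{ij}$ at $j$. Assign it to the first set after $S_k$ that contains $j$. Discard it if there is no such set, or if its mass is below $\zeta\theta$.

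With exact solves and no omission of small packets, this procedure would count every covered walk in $U$ exactly once, through the smallest possible indices $k_0\le k_1\le\cdots$. The uncovered walks contribute at most $\zeta\theta$. There are $O(M)$ small packets and solve errors. Each has mass at most $\zeta\theta$ and lowers any entry of $\hat x$ by at most $K\zeta\theta$. So the total error is at most $\beta'\theta$.

Using heaps and sorted lists, a stage costs polylog times the volume of the sets processed. If $S_k$ is processed, then $x_i\ge\zeta\theta$ for some $i\in S_k$. By (\ref{tri}) and Lemma~\ref{lm:cover}, $x_v\ge\theta\exp(-{\rm polylog})$ for all $v\in S_k$. On the other hand, an index $v$ that is unsolved at a later stage with maximum $\theta'$ has $x_v\le2K\theta'$. Hence each set is processed in only polylog stages. \qed

\noindent{\bf Proof of Lemma~\ref{lm:solver}.} Let $n\ge2$ be the initial number of states, $\ell=\lceil\log_2n\rceil$ and $\beta=\eps/(C_0n\ell^2)$, where $C_0$ is a large constant. All uses of Lemma~\ref{lm:entry} have accuracy $\beta$. Dividing the rates out of each state by their sum gives the stochastic matrix $T$ of the jump chain, and it suffices to find a stationary vector of $T$.

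We maintain a nonempty set $R$ of states, with complement $U$, such that $T_{UU}$ is $K$-bounded. Initially $U$ is empty and $K=1$. Put
$$
Z=[I-T_{UU}]^{-1},\qquad N=T_{RU}Z,\qquad H=ZT_{UR},\qquad \Gamma=T_{RR}+NT_{UR}.
$$
Here $N(r,v)$ is the mean number of visits to $v$ in an excursion from $r$ back to $R$, $H$ gives the hitting distribution on $R$, and $\Gamma$ is the chain watched on $R$. A stationary vector satisfies $\xi_R\Gamma=\xi_R$ and $\xi_U=\xi_RN$. So if $|R|=1$, one use of Lemma~\ref{lm:entry} finishes the computation.

Otherwise we perform a round as follows. Let $\kappa_r=\sum_{r'\ne r}\Gamma(r,r')>0$. Since $N(r,v)/Z(v,v)$ is the probability that the excursion from $r$ visits $v$, we have
\begin{equation}
\label{exc}
N(r,v)\,H(v,r')\le K\,\Gamma(r,r').
\end{equation}

\smallskip
{\it Shrinking $R$.} Label $R$ by distinct strings of $\ell$ bits, and let $R_{i,s}$ be the set of states whose $i$-th bit is $s$. Estimate $H(\cdot,R_{i,s})$ and $\Gamma(\cdot,R_{i,s})$ by $2\ell$ uses of Lemma~\ref{lm:entry}. Each $r\in R$ chooses, among the $\ell$ sets $R_{i,s}$ that do not contain it, the one with the largest estimate $a_r$ of $\Gamma(r,R_{i,s})$. Let $F$ consist of the states that chose the most popular set, and let $R'=R\setminus F$. Then $|F|\ge|R|/(2\ell)$, and $R'$ contains the chosen set. The $\ell$ sets available to $r$ cover $R\setminus\{r\}$, so for $r\in F$,
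\begin{equation}
\label{ar}
\kappa_r/(2\ell)\le a_r\le2\kappa_r,\qquad \Gamma(r,R')\ge\kappa_r/(2\ell).
\end{equation}

\smallskip
{\it Finding the deep states.} Compute an estimate $\hat z$ of $z=\sum_{r\in F}N(r,\cdot)/a_r$. Call $v\in U$ {\it deep} if $\hat z_v\ge\tau=8\ell nK/\beta$. For a deep $v$, by (\ref{ar}), some $r\in F$ has
\begin{equation}
\label{deep}
N(r,v)\ge2K\kappa_r/\beta .
\end{equation}
Summing (\ref{exc}) over $r'\ne r$ gives $H(v,r)\ge1-\beta/2$. So $r$ is unique, and its label can be read from the estimates of $H(v,R_{i,s})$. We call $r$ the {\it owner} of $v$. Applying (\ref{exc}) again, we get
\begin{equation}
\label{others}
N(r',v)\le2K\,\Gamma(r',r),\qquad r'\ne r.
\end{equation}
Hence the terms $r'\ne r$ contribute at most $4\ell nK\le\beta z_v$ to $z_v$. Therefore $y_v=a_r\hat z_v$ satisfies $y_v\approx_{3\beta}N(r,v)$.

\smallskip
{\it Aggregation.} For $r\in F$, let the class $C_r$ consist of $r$ and the states that it owns. All other states form single classes. Deep states have the weights $y_v$, and the rest have weight one.

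Let $Q$ be any irreducible stochastic matrix that agrees with $T$ in the rows outside $R'$, and let $\xi$ be a stationary vector of $Q$. Inequalities (\ref{exc}) and (\ref{others}) also hold for the matrices $N_Q$ and $\Gamma_Q$ defined from $Q$. So, for $v$ owned by $r$, stationarity and (\ref{deep}) give
$$
0\le\xi_v-\xi_rN(r,v)\le2K\sum_{r'\ne r}\xi_{r'}\Gamma_Q(r',r)=2K\xi_r\kappa_r\le\beta\,\xi_rN(r,v).
$$
Thus $\xi_v\approx_{4\beta}y_v\xi_r$, and by Lemma~\ref{lm:agg} the aggregation of $Q$ has error $4n\beta$. In particular, this holds for $Q=T$. We replace $T$ by the jump chain of its aggregated chain, and $R$ by $R'$. The number of transitions does not increase.

\smallskip
{\it The new bound $K$.} For the analysis only, let $Q$ be the old $T$ with the rows in $R'$ made uniform, as for dangling pages. Normalize its stationary vector by $\xi(R')=1$. Then $\xi_v$ is the mean number of visits to $v$ between successive visits to $R'$. By (\ref{ar}), $\xi_r\le1/\Gamma(r,R')\le2\ell/\kappa_r$ for $r\in F$. For $v\in U$ that is not deep,
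$$
\xi_v\le K+\sum_{r\in F}\xi_rN(r,v)\le K+4\ell z_v\le K+8\ell\tau .
$$
So the total flow into and out of the single classes is $O(\ell n\tau)$.

Next, let $r\ne r'$ be in $F$. The flow from $C_r$ to a state $v\in C_{r'}$ is at most $2\xi_rN(r,v)$ if $v$ is deep, and at most $2\xi_r\Gamma(r,r')$ if $v=r'$. By (\ref{others}), it is at most $4K\xi_r\kappa_r\le8\ell K$ in both cases. Summing over $r$ and $v$, we find that the total flow between classes is $O(\ell n\tau)$.

By Lemma~\ref{lm:agg}, the same is true in the aggregation of $Q$, and there every class outside $R'$ receives a flow of at least $1/(2n)$ directly from $R'$. The flows out of these classes are obtained by multiplying these inflows by the new matrix $Z$. Hence the entries of the new $Z$ sum to $O(\ell n^2\tau)=O(\ell^2n^3K/\beta)$, which we take as the new $K$.

After $O(\ell^2)$ rounds we have $|R|=1$, and $\log K=O(\ell^2\log(n/\beta))$ throughout. So every use of Lemma~\ref{lm:entry} has the required cost. Undoing the aggregations gives a stationary vector of the original chain with error $O(\ell^2n\beta)\le\eps$. \qed

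\end{document}
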